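# Robust Decentralized Detection in Loopy Networks: Least Favorable Distributions Can Fail Completely

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feedforward network of agents who pass one-bit decisions about a binary hypothesis, with observation distributions known only to lie in Huber's contamination classes. In parallel, tandem and tree networks, the minimax error probability equals the optimal error probability under the least favorable distributions (LFDs). Whether this remains true in networks with loops has been open. We show that it can fail by the largest possible margin. We construct bounded-degree networks of $N$ agents with identical uncertainty classes in which error $\exp(-N^{\zeta})$ is achievable for every known choice of distributions from the classes, while every choice of decision rules has worst-case error at least $1/2-N^{-\zeta}$ under equal priors. Here $\zeta>0$ is an absolute constant. This occurs for every nominal pair at suitable contamination levels, and at every contamination level in $(0,1/2)$ for suitable nominal pairs. We also prove that LFD designs remain exactly minimax when each agent observes a sliding window of its predecessors.

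## I. Introduction

Robust detection relies on a reduction due to Huber [1]. To test between two contamination classes, one finds their LFDs and designs a test as though these were the true distributions. No other distributions in the classes make this test perform worse. A designer who does not know the distributions therefore has the same worst-case guarantee as one who is told them.

In this paper, we ask whether the reduction holds when the observations are spread over an arbitrary feedforward network. The question was raised by Ho, Tay, Quek and Chong [2], who proved the reduction for tandems and noted its extension to trees. They left networks with loops open, and expected LFD-based rules to work reasonably there.

We show that no general guarantee of this kind exists, for LFD-based rules or for any others. There are networks that learn the hypothesis under every admissible observation model when the model is known, and do essentially no better than guessing when it is not.

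### A. Related Work

Huber's theorem was extended to 2-alternating capacities in [3], and to parallel networks in [4]. The latter result is used in [5] to bound the sample complexity of robust testing under communication constraints. Tandems and trees are treated in [2]. The reference [6] studies parallel networks with more general uncertainty classes, and lists minimax detection in arbitrary topologies as an open problem. Finite-sample robustness can also fail because of the geometry of the uncertainty classes [7]. In our setting the classes have LFDs in Huber's full sense, and the failure is caused by the network.

For known distributions, the form of optimal rules is studied in [8], [9], and learning from a fixed number of immediate predecessors is studied in [10].

Our proofs draw on several existing ideas. Modular arithmetic is a standard tool for computing sums over networks [11], [12], as is the recovery of a number from its residue and side information [13]. Amplifying a small bias by composing a fixed circuit goes back to [14], [15]. Moitra, Perry and Wein [16] showed that seemingly helpful changes to the data can move a reconstruction threshold. Their effect occurs for a centralized observer, which Huber's theorem rules out in our model. Our positive result uses person-by-person optimization [8], and is similar in spirit to the monotonicity argument for read-once branching programs in [17].

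### B. Our Contributions

1. We construct one sequence of bounded-degree networks on which the optimal error for known distributions tends to zero, while the minimax error tends to that of guessing from the prior (Theorem 2 and Corollary 1). The lower bound covers all decision rules, including social learning rules and rules with common randomness.

2. We identify the mechanism. In a certain finite network, every nearly lossless way of reporting a sum must wrap around, so that overwhelming evidence for one hypothesis is reported as evidence for the other (Lemmas 2 and 3).

3. We prove that the LFD reduction is exact in sliding-window networks, which include the networks of [10] and the network in which all earlier decisions are observed (Theorem 1). Loops alone therefore do not cause the failure.

The constants in Theorem 2 are extreme. The theorem settles the general question, but does not predict the size of the gap in a typical network.

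Section II gives the model. Section III treats sliding windows, and Section IV proves the main theorem. Section V concludes, and the longer proofs are in the Appendix.

## II. Problem Formulation

A network $G$ consists of agents $1,\dots,N$ and sets $\mathcal N_k\subseteq\{1,\dots,k-1\}$. Agent $k$ observes $Y_k$ and the decisions of the agents in $\mathcal N_k$, and makes the decision
$$U_k=\phi_k\big(Y_k,(U_j)_{j\in\mathcal N_k}\big)\in\{0,1\}.$$
A loop is a cycle in the underlying undirected graph. The rules may use independent randomization, and we call $\phi=(\phi_1,\dots,\phi_N)$ a *design*.

Hypothesis $H_i$ has prior probability $\pi_i\in(0,1)$, and $\pi_{\min}=\min(\pi_0,\pi_1)$. Under $H_i$ the observations are independent, and $Y_k$ has a distribution $P_{i,k}$ in
$$\mathcal P_{i,k}=\{(1-\epsilon_{i,k})P_i^*+\epsilon_{i,k}R:\ R\text{ a probability measure}\}.$$
Equivalently, $P_{i,k}\ge(1-\epsilon_{i,k})P_i^*$. The nominal distributions $P_0^*,P_1^*$ are mutually absolutely continuous, with densities $p_0^*,p_1^*$, and the two classes of each agent are disjoint. As in [2], the distributions $P_{i,k}$ may differ between agents.

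Write $P_i=\prod_kP_{i,k}$ and
$$P_e(\phi,P_0,P_1)=\pi_0P_0(U_N=1)+\pi_1P_1(U_N=0).$$
We compare
$$P^{\rm known}(G)=\sup_{P_0,P_1}\inf_\phi P_e(\phi,P_0,P_1),\qquad P^{\rm minimax}(G)=\inf_\phi\sup_{P_0,P_1}P_e(\phi,P_0,P_1).$$

**Lemma 1** (Huber [1]). *There are distributions $Q_{i,k}\in\mathcal P_{i,k}$, the LFDs, whose likelihood ratio $l_k=dQ_{1,k}/dQ_{0,k}$ satisfies*
$$P_{0,k}(l_k>s)\le Q_{0,k}(l_k>s)\le Q_{1,k}(l_k>s)\le P_{1,k}(l_k>s)$$
*for all $s$ and all $P_{i,k}\in\mathcal P_{i,k}$.*

Let $Q_i=\prod_kQ_{i,k}$ and $P^{\rm LFD}(G)=\inf_\phi P_e(\phi,Q_0,Q_1)$. Every network satisfies
$$P^{\rm LFD}(G)\le P^{\rm known}(G)\le P^{\rm minimax}(G)\le\pi_{\min}.\tag{1}$$
For trees, the first three quantities are equal [2].

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|x|$ for the number of ones in a binary vector $x$.

## III. Robust Detection in Sliding-Window Networks

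We call $G$ a *sliding-window network* if $\mathcal N_{k+1}\subseteq\mathcal N_k\cup\{k\}$ for every $k<N$. The decisions that an agent receives are then generally dependent, so the likelihood ratio factorization used for trees is unavailable.

**Theorem 1.** *Let $G$ be a sliding-window network. For every design $\phi$, there is a design $\phi'$ such that*
$$\sup_{P_0,P_1}P_e(\phi',P_0,P_1)=P_e(\phi',Q_0,Q_1)\le P_e(\phi,Q_0,Q_1).$$
*For each vector of received decisions, $\phi_k'$ is constant or compares $l_k(Y_k)$ with a threshold. In particular, $P^{\rm minimax}(G)=P^{\rm LFD}(G)$.*

*Proof.* We replace the rules in the order $k=N,\dots,1$. Suppose that agent $k$ receives $\mathbf u$ and decides $u$. The pair $(\mathbf u,u)$ contains all decisions of agents $1,\dots,k$ that later agents observe. We can therefore define $A_i(\mathbf u,u)$ as the probability that $U_N=1$ when the later agents start from this pair, use their new rules, and have observations drawn from $Q_i$. Put $\Delta_i(\mathbf u)=A_i(\mathbf u,1)-A_i(\mathbf u,0)$.

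Let $\rho_i$ be the law of $\mathbf u$ under $Q_i$, and identify $\phi_k$ with its probability of deciding 1. Up to a term not involving $\phi_k$, the error under the LFDs is
$$\sum_{\mathbf u}\int\phi_k(y,\mathbf u)\Big[\pi_0\rho_0(\mathbf u)\Delta_0(\mathbf u)-\pi_1\rho_1(\mathbf u)\Delta_1(\mathbf u)l_k(y)\Big]dQ_{0,k}(y).$$
If $\Delta_0(\mathbf u)\Delta_1(\mathbf u)\le0$, a constant rule minimizes the corresponding term, and we use it. Otherwise, we decide 1 exactly when the bracket is negative. The error under the LFDs does not increase. In both cases, $\Delta_i(\mathbf u)\phi_k'(y,\mathbf u)$ is a nondecreasing function of $l_k(y)$ for $i=0,1$.

Now fix $\phi'$, and replace $Q_{i,k}$ by $P_{i,k}$ in the order $k=1,\dots,N$. At step $k$ the later agents still have the LFDs. Hence the probability of $U_N=1$ changes by an average over $\mathbf u$ of
$$\int\Delta_i(\mathbf u)\phi_k'(y,\mathbf u)\,d(P_{i,k}-Q_{i,k})(y).$$
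By Lemma 1, this is nonpositive for $i=0$ and nonnegative for $i=1$. Neither error probability increases. ∎

## IV. Asymptotic Detection in General Networks

In this section all contamination values equal $\epsilon$. Let $d\in(0,1)$ be the total variation distance between $P_0^*$ and $P_1^*$. Since $\int\max(p_0^*,p_1^*)=1+d$, the two classes are disjoint exactly when
$$\epsilon<\epsilon^*:=\frac d{1+d}.$$
We write $\epsilon=(1-t)\epsilon^*$, where $t\in(0,1]$ measures the gap between the classes.

**Theorem 2.** *There are absolute constants $a>b>1$ and $c,\nu,C>0$, and networks $G_0,G_1,\dots$, with the following properties. The network $G_m$ has between $2^m$ and $C^m$ agents, and its in-degrees and out-degrees are at most $C$. For all nominal distributions, priors, $t\in(0,1]$ and $m\ge0$,*
$$P^{\rm known}(G_m)\le\exp\big(-c\,(d\,t\,a^m)^\nu\big),\tag{2}$$
$$P^{\rm minimax}(G_m)\ge\pi_{\min}-C\,t\,b^m.\tag{3}$$

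Thus a gap much larger than $a^{-m}$ suffices for learning with known distributions, while robust learning needs a gap of order at least $b^{-m}$.

**Corollary 1.** *Let $N_m$ be the number of agents in $G_m$. There is an absolute constant $\zeta>0$ such that*
$$P^{\rm LFD}(G_m)\le P^{\rm known}(G_m)\le e^{-N_m^\zeta},\qquad P^{\rm minimax}(G_m)\ge\pi_{\min}-N_m^{-\zeta}$$
*for all large $m$, in each of the following settings:*

1. *any fixed nominal pair, with suitable contamination values $\epsilon_m<\epsilon^*$;*
2. *any fixed $\epsilon\in(0,1/2)$, with unit-variance Gaussian nominal distributions whose means depend suitably on $m$.*

*Proof.* Take $t=(ab)^{-m/2}$ in Theorem 2. In the second setting, choose the means so that $\epsilon^*=\epsilon/(1-t)$, which gives $d\ge\epsilon$. ∎

A vanishing gap is necessary for such a conclusion. With equal priors, the last agent alone can guarantee error at most $(1-dt)/2$.

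We prove Theorem 2 by analyzing a finite circuit, first with binary inputs and then with quantized Gaussian inputs, and then composing it with itself.

### A. A circuit that must wrap around

Let $D=2^q\ge128$ and $n=D/2+4$. There are $2n$ *data* inputs $x,y\in\{0,1\}^n$, each of weight 1. There are also $q+1$ *pad* inputs $z\in\{0,1\}^{q+1}$, with weights $1,2,4,\dots,2^{q-1},1$. Let $\mathcal J$ index all the inputs, let $w_j$ be their weights, and put $W=\sum_jw_j^2$.

The weighted sum $Z$ of the pad takes each value in $\{0,\dots,D\}$ for one or two choices of $z$. The total weighted sum is
$$S=Z+|x|+|y|.$$
A *circuit* is any triple of maps
$$r=g_1(z,x)\in\{0,1\}^q,\qquad u=g_2(r,y)\in\{0,1\}^q,\qquad v=g_3(z,u)\in\{0,1\}.\tag{4}$$
Its output is $M=(u,v)$. A *decoder* is an integer-valued function $\hat S(u,v)$. It errs on an input if $\hat S\ne S$.

The following *reference circuit* rarely errs. Identify $\{0,1\}^q$ with the residues modulo $D$, and take $r\equiv Z+|x|$ and $u\equiv r+|y|$. The last map finds the unique integer $\hat S\in[Z+4,Z+D+3]$ congruent to $u$, and reports whether $\hat S\ge D+4$. The pair $(u,v)$ determines $\hat S$. An error occurs only if $|x|+|y|\le3$ or $|x|+|y|\ge2n-4$, and it has size $D$. For uniform inputs, therefore,
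$$\mathbb E(\hat S-S)^2=O(n^64^{-n}).\tag{5}$$

When all data bits are 1, this circuit reports $Z+8$ instead of $Z+2n$. The next lemma shows that every comparably accurate circuit makes the same mistake.

**Lemma 2.** *Suppose that a circuit and decoder err on fewer than $\binom n8$ inputs. Then, for all but at most $1400$ pads $z$, the decoder returns at most $Z+15$ on the input $(z,\mathbf 1,\mathbf 1)$.*

*Proof.* All intervals in this proof consist of integers. For each $i\in[8,n-8]$ we have $\binom ni\ge\binom n8$. Hence there are vectors $x^i,y^i$, each with $i$ ones, such that all inputs $(z,x^i,y)$ and $(z,x,y^i)$ are decoded correctly. Since $2n-8=D$, the function
$$\hat S_z(u):=\hat S(u,g_3(z,u))$$
takes every value in $Z+[8,D]$, for each $z$. In particular, $\hat S$ takes all $2D-7$ values in $[8,2D]$.

*Step 1: The two values of a symbol are far apart.* Call $\hat S(u,0)$ and $\hat S(u,1)$ the *values* of the symbol $u$, and their absolute difference its *gap*. Call $u$ *regular* if both values lie in $[8,2D]$ and each is taken by $\hat S$ only once. There are only $2D$ pairs $(u,v)$, so at most 14 symbols are irregular. By uniqueness,
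$$u\text{ is regular and has a value }s\in Z+[8,D]\quad\Longrightarrow\quad\hat S_z(u)=s.\tag{6}$$
Any two numbers in $[8,2D]$ at distance at most $D-8$ lie in a common interval $Z+[8,D]$ with $Z\in[0,D]$. Thus (6) shows that every regular symbol has gap at least $D-7$.

*Step 2: Collisions of $g_1$.* Suppose that $g_1(z,x)=g_1(z',x')=r$, and that $T=Z+|x|$ differs from $T'=Z'+|x'|$. For each $i\in[8,n-8]$, the symbol $g_2(r,y^i)$ has the two values $T+i$ and $T'+i$. We obtain $n-15\ge53$ distinct symbols with gap $|T-T'|$. One of them is regular, so $|T-T'|\ge D-7$.

The $D+1$ possible values of $Z$ force such a collision with $x=x'=\mathbf 0$. It has $\min(T,T')\le7$, and gives $n-15$ symbols with gap at most $D$ and smaller value at most $n-1$. A collision with $x=x'=\mathbf 1$ gives another $n-15$ symbols with gap at most $D$, now with smaller value at least $n+8$. Together these are $D-22$ distinct symbols.

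Call a symbol *standard* if it is regular and its gap lies in $[D-7,D]$. We have shown that at most 36 symbols are not standard. Every collision as above therefore produces a standard symbol, and
$$g_1(z,x)=g_1(z',x')\quad\Longrightarrow\quad|T-T'|\in\{0\}\cup[D-7,D].\tag{7}$$

*Step 3: The all-ones input.* By (7), $g_1(z',x^8)$ takes at least $D-7$ values as $z'$ varies. Also by (7), any given $r$ equals $g_1(z,\mathbf 1)$ for at most two values of $Z$. After excluding at most 14 values of $Z$, we can therefore find $z'$ with
$$g_1(z,\mathbf 1)=g_1(z',x^8).$$
Here $T=Z+n$ and $T'=Z'+8$. Since $T'-T\le D+8-n<D-7$, we have $T-T'\in\{0\}\cup[D-7,D]$.

The inputs $(z,\mathbf 1,\mathbf 1)$ and $(z',x^8,\mathbf 1)$ produce the same symbol $u$, and the second is decoded correctly. Thus $u$ has the value
$$T'+n\in Z+\big(\{D+8\}\cup[8,15]\big).$$
The nonstandard symbols have at most 72 values. After excluding at most $9\cdot72$ further values of $Z$, the symbol $u$ is standard.

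If $u$ has the value $Z+D+8$, this is its larger value, because otherwise its other value would exceed $2D$. Its smaller value then lies in $Z+[8,15]$. So in either case $u$ has a value in $Z+[8,15]$, and (6) gives $\hat S_z(u)\le Z+15$. We have excluded at most $2(14+648)<1400$ pads. ∎

### B. Quantized Gaussian inputs

A *Gaussian scheme* consists of independent pairs $(X_j,B_j)$, $j\in\mathcal J$, with $X_j$ standard normal and $B_j\in\{0,1\}$, together with a circuit applied to the bits $B_j$. The dependence within each pair is arbitrary. Put $\theta=\ln n$ and
$$L=\sum_{j\in\mathcal J}w_jX_j,\qquad\Lambda=\prod_{j\ \rm data}e^{\theta X_j-\theta^2/2}.$$
For $\lambda\ge0$, define
$$\Gamma(\lambda)=\sup\big\|\mathbb E[L+\lambda(\Lambda-1)\mid M]\big\|_2^2,\tag{8}$$
where the supremum is over all Gaussian schemes.

The quantity $\Gamma(0)$ is the largest Fisher information that the output can carry about a small shift $\sigma w_j$ in the means. In $\Gamma(\lambda)$, the data inputs also receive a large shift in the same direction with probability $\lambda\sigma$. This additional evidence lowers the information that the circuit can deliver.

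**Lemma 3.** *For all sufficiently large $D$, there is $\lambda>0$ with $\Gamma(\lambda)<\Gamma(0)$.*

*Proof.* See Appendix A.

Fix such $D$ and $\lambda$, and fix numbers $\gamma,\gamma_1$ with $\Gamma(\lambda)<\gamma<\gamma_1<\Gamma(0)$. For a large integer $K$, to be chosen below, set
$$a=\sqrt{K\gamma_1},\qquad b=\sqrt{K\gamma},\qquad\sigma_0=\theta/\sqrt K.$$

### C. The recursive network

A *module* is a network with a designated set of output agents that includes its last agent. We write $M$ for their decisions. From a module $G$, we build a module $G^+$ as follows.

1. For each $j\in\mathcal J$, take $Kw_j^2$ disjoint copies of $G$. Add a *collector* $j$ who observes the output agents of these copies.
2. Add $q$ agents who observe the collectors of $z$ and $x$.
3. Add $q$ agents who observe the agents of step 2 and the collectors of $y$.
4. Add a last agent who observes the agents of step 3 and the collectors of $z$.

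The output agents are those of steps 3 and 4. Once their own observations and random seeds are fixed, the agents of steps 2–4 compute a circuit (4), and they can compute any circuit.

Let $G_0$ be a single agent, and let $G_{m+1}=G_m^+$. For fixed $K$, the degrees are bounded and the size grows geometrically.

We first study these networks when each agent $k$ observes a sign $\xi_k\in\{-1,1\}$. Unless stated otherwise, densities and expectations refer to independent uniform signs. The positive constants $C_1,C_2,c_1$ below are specified in the Appendix. They satisfy $C_1\ge1$ and $c_1\le1/2$, and do not depend on $K$.

For $\tau\in(0,1]$, call a module *$\tau$-masked* if there are a mean-zero function $h$ of its signs and densities $F_\sigma$, $0\le\sigma\le\sigma_0$, with two properties:

- $F_\sigma$ is a finite mixture of product laws in which every sign has mean at least $\sigma\tau$.
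- For every design, $s=\mathbb E[h\mid M]$ and $f_\sigma=\mathbb E[F_\sigma\mid M]$ satisfy
$$\|s\|_2\le1,\qquad\|s\|_4\le C_1,\qquad\|f_\sigma-1-\sigma s\|_4\le C_2\sigma^2.\tag{9}$$

Neither $h$ nor $F_\sigma$ may depend on the design.

**Lemma 4.** *For all sufficiently large $K$, the following holds for every module $G$ and every $\tau\in(0,1]$. If $G$ is $\tau$-masked, then $G^+$ is $(\tau/b)$-masked.*

*Proof.* See Appendix B.

For the upper bound, fix $\beta\in(0,1]$. Let $\rho_\pm$ be the output laws of a design when the signs are independent with mean $\pm\beta$, and put $\rho=(\rho_++\rho_-)/2$. We say that the design has *separation* $\sigma>0$ if every nonzero atom of $\rho$ is at least $c_1$, and
$$\rho_\pm=(1\pm\sigma s)\rho\quad\text{with}\quad\mathbb E_\rho s^2=1.$$
It follows that $\mathbb E_\rho s=0$ and $|s|\le c_1^{-1/2}$.

**Lemma 5.** *For all sufficiently large $K$, there is $\sigma_1\in(0,1]$, independent of $G$ and $\beta$, with the following property. If $G$ has a design with separation $\sigma\le\sigma_1$, then $G^+$ has a design with separation at least $a\sigma$.*

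*Proof.* See Appendix C.

### D. Proof of Theorem 2

Fix $K\ge3$ so large that Lemmas 4 and 5 hold, $b>1$, $\sigma_0\le1$ and $C_2\sigma_0\le1$.

*1) The minimax bound.* The module $G_0$ is 1-masked, with $h=\xi_1$ and $F_\sigma=1+\sigma\xi_1$. By Lemma 4, $G_m$ is $b^{-m}$-masked.

We next embed the sign model in the given uncertainty classes. Let $\bar p=(1-\epsilon^*)\max(p_0^*,p_1^*)$, which is a probability density. For $\alpha\in[-1,1]$, put
$$p^{(\alpha)}=(1-t)\bar p+\frac t2(p_0^*+p_1^*)+\frac\alpha2(p_1^*-p_0^*).$$
This function integrates to one. Suppose that $\alpha\in[t,1]$. Since $\epsilon^*<1/2$, we can write $(\alpha-t)/2=\omega(1-t)(1-\epsilon^*)$ with $\omega\in[0,1]$. Then
$$p^{(\alpha)}=tp_1^*+(1-t)(1-\epsilon^*)\big[\max(p_0^*,p_1^*)+\omega(p_1^*-p_0^*)\big]\ge(1-\epsilon)p_1^*.$$
So $p^{(\alpha)}$ belongs to the class for $H_1$. By symmetry, it belongs to the class for $H_0$ when $\alpha\in[-1,-t]$.

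Draw $Y_k$ from $p^{(\xi_k)}$. A sign with mean $\alpha$ then produces an observation with density $p^{(\alpha)}$. In this way every design for the original problem becomes a randomized design for signs.

Let $\sigma=tb^m$. If $\sigma>\sigma_0$, then (3) is trivial for $C\ge1/\sigma_0$. Otherwise, draw the signs from $F_\sigma(\xi)$ under $H_1$ and from $F_\sigma(-\xi)$ under $H_0$. The resulting observation laws are mixtures of admissible product laws.

By (9), the output law under the first mixture is within total variation distance
$$\tfrac12\|f_\sigma-1\|_1\le\tfrac12(\sigma+C_2\sigma^2)\le\sigma$$
of the output law under uniform signs. The same holds for the second mixture, by applying (9) to the design in which each agent first negates its sign. The two output laws are thus within distance $2\sigma$, and the error averaged over the mixtures is at least
$$\pi_{\min}(1-2\sigma)\ge\pi_{\min}-tb^m.$$
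The worst-case error is at least this average, which proves (3).

*2) The bound for known distributions.* Suppose that an event $E$ has known probabilities $e_0,e_1$ under the two hypotheses, with $e_1-e_0\ge\delta>0$. An agent who observes whether $E$ occurs can generate a sign with conditional mean
$$\frac{\delta}{e_1-e_0}\Big(\mathbf 1_E-\frac{e_0+e_1}2\Big)\in[-1,1].\tag{10}$$
This sign has mean $-\delta/2$ under $H_0$ and $\delta/2$ under $H_1$.

For $E=\{p_1^*>p_0^*\}$, all admissible distributions satisfy
$$P_{1,k}(E)-P_{0,k}(E)\ge(1-\epsilon)d-\epsilon=dt.$$
Hence, when the distributions are known, the agents can generate independent signs with mean $\pm\beta$, where $\beta=dt/2$.

The module $G_0$ has a design with separation $\beta$. Apply Lemma 5 until the separation first exceeds $\sigma_1$, say at level $m_0$. Then $a^{m_0}\le a/\beta$. The two output laws at this level have total variation distance
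$$\sigma\,\mathbb E_\rho|s|\ge\sigma_1\sqrt{c_1}=:\delta_0.$$

At level $m_0+1$, a collector of $y$ applies (10) to the output of one copy. This gives a decision whose two error probabilities are at most $1/2-\delta_0/4$, and the circuit forwards it to the last agent. At each subsequent level, a collector of $y$ takes the majority of three such decisions, and the circuit again forwards it.

Each majority step maps an error probability $e$ to $3e^2-2e^3$. After a constant number $k_0$ of steps we have $e\le1/6$, and each further step replaces $3e$ by at most $(3e)^2$. Consequently,
$$P^{\rm known}(G_m)\le2^{-2^{\,m-m_0-1-k_0}}.$$
This also holds when $m<m_0+1+k_0$, by (1). With $\nu=\ln2/\ln a$, we have $2^{m-m_0}\ge(\beta a^{m-1})^\nu$, and (2) follows. ∎

The mixtures in the first part are independent of the design. Conditioning on a shared random seed therefore shows that (3) remains true with unlimited common randomness. By contrast, Huber's theorem shows that a centralized observer of the same data has minimax error at most $P^{\rm LFD}(G_m)$. In the setting of Corollary 1, learning is possible with the contamination alone and with the network constraint alone, but not with both.

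## V. Conclusion

The reduction of robust detection to a single pair of LFDs extends from trees to sliding-window networks, but not to general feedforward networks. Even with bounded degrees and identical uncertainty classes, the minimax error can approach that of guessing while every known model can be learned. The cause is that efficient use of a network's links can force rules that misread unusually strong evidence. Guarding against this loses a fixed fraction of the information at each level of the network.

Two questions remain. One is to characterize the networks for which the reduction is exact. The other is whether, for one fixed pair of disjoint classes, the ratio $\log P^{\rm known}(G)/\log P^{\rm minimax}(G)$ is bounded over all networks. Corollary 1 shows that any such bound must grow at least as a power of $1/t$.

## Appendix: Proofs of Main Results

### A. Proof of Lemma 3

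Asymptotic notation in this proof refers to $n\to\infty$, uniformly over schemes. Let $\kappa=\sqrt{2/\pi}$. For a Gaussian scheme, put
$$\psi=\mathbb E[L\mid M],\qquad e_j=\mathbb E[X_j\mid B_j],\qquad L_B=\sum_jw_je_j.$$
Since $\psi=\mathbb E[L_B\mid M]$,
$$\|\psi\|_2^2=\sum_jw_j^2\|e_j\|_2^2-\|L_B-\psi\|_2^2.\tag{11}$$
If $B_j=\mathbf 1\{X_j>0\}$, then $L_B=2\kappa(S-\bar S)$, where $\bar S=D/2+n$. The reference circuit and (5) give
$$\Gamma(0)\ge\kappa^2W-\ell,\qquad\ell:=C'n^64^{-n},$$
for an absolute constant $C'>0$.

Call a scheme *efficient* if $\|\psi\|_2^2\ge\Gamma(0)-\ell$. We will show that, for large $n$, every efficient scheme satisfies
$$\mathbb E[\psi(\Lambda-1)]\le-1.\tag{12}$$

*Step 1: The bits are nearly sign tests.* Put $p_j=\mathbb EB_j$ and $\mu_j=\mathbb E[X_jB_j]$. Relabeling a bit can be absorbed into the circuit, so assume that $\mu_j\ge0$.

If $p_j\in\{0,1\}$, then $e_j=0$. Otherwise, $e_j=\mu_j(B_j-p_j)/(p_j(1-p_j))$. Choose $\omega_j$ with $\mathbb P(X_j>\omega_j)=p_j$. A threshold test maximizes $\mu_j$ for given $p_j$, so $\mu_j\le(2\pi)^{-1/2}e^{-\omega_j^2/2}$.

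A centered square has at most the planar standard Gaussian measure of the centered disc of equal area. This gives Pólya's inequality $(1-2p_j)^2\le1-e^{-2\omega_j^2/\pi}$. Hence
$$\|e_j\|_2^2=\frac{\mu_j^2}{p_j(1-p_j)}\le\kappa^2e^{-(1-2/\pi)\omega_j^2}.\tag{13}$$

For an efficient scheme, (11), (13) and $w_j\ge1$ imply
$$\|e_j\|_2^2\ge\kappa^2-2\ell\quad\text{for all }j,\qquad\|L_B-\psi\|_2^2\le2\ell.\tag{14}$$
It follows in turn that $\omega_j=O(\sqrt\ell)$, $p_j=1/2+O(\sqrt\ell)$, $\mu_j=\kappa/2-O(\ell)$, and $e_j=\kappa(2B_j-1)+O(\sqrt\ell)$. In particular, uniformly over inputs,
$$L_B=2\kappa(S-\bar S)+o(1).\tag{15}$$
We also have
$$\mathbb P(X_j\ge1,\ B_j=0)\le\mathbb E\big[X_j(\mathbf 1\{X_j>0\}-B_j)\big]=\kappa/2-\mu_j=O(\ell).\tag{16}$$

*Step 2: Lemma 2 applies.* Let $\hat S$ be a nearest integer to $\bar S+\psi/(2\kappa)$, defined arbitrarily on outputs that never occur. By (15), $\hat S\ne S$ implies $|L_B-\psi|\ge\kappa-o(1)\ge1/2$. Every input has probability at least half its uniform probability, that is, at least $4^{-n}/(4D)$. By (14), the number of errors is at most
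$$32D\,4^n\ell=O(n^7).$$
This is less than $\binom n8$ for large $n$.

*Step 3: The response to a large shift.* Let $\tilde{\mathbb P}$ have density $\Lambda$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$ the pad keeps its law, and each data variable $X_j$ has mean $\theta$. By (16) and $\theta=\ln n$, each data bit satisfies
$$\tilde{\mathbb P}(B_j=0)\le\tilde{\mathbb P}(X_j\notin[1,2\theta])+e^{2\theta^2}O(\ell)=o(1/n).$$
Each pad has probability $O(1/D)$. So, with $\tilde{\mathbb P}$-probability $1-o(1)$, all data bits are 1 and the pad is not exceptional in Lemma 2. On this event, $\psi\le2\kappa(Z+16-\bar S)$.

We always have $|\psi|\le\max|L_B|=O(n)$. Moreover, $\tilde{\mathbb E}Z=D/2+o(1)$ and $\mathbb E\psi=0$. Therefore
$$\mathbb E[\psi(\Lambda-1)]=\tilde{\mathbb E}\psi\le-2\kappa n+o(n),$$
which proves (12).

*Step 4: Choice of $\lambda$.* Fix a large $n$, and put $V=\|\Lambda-1\|_2<\infty$. The objective in (8) is at most
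$$\|\psi\|_2^2+2\lambda\mathbb E[\psi(\Lambda-1)]+\lambda^2V^2.$$
For efficient schemes, this is at most $\Gamma(0)-2\lambda+\lambda^2V^2$. For all other schemes, it is at most $\Gamma(0)-\ell+2\lambda V\sqrt W+\lambda^2V^2$. Both bounds are strictly below $\Gamma(0)$ for small $\lambda>0$. ∎

### B. Proof of Lemma 4

We use a standard martingale estimate.

**Lemma A.1.** *Let $\delta_i$ be finitely many independent mean-zero variables with $\sum_i\|\delta_i\|_4^2\le\eta^2\le1/4$, and let $\Pi=\prod_i(1+\delta_i)$. Then*
$$\Big\|\sum_i\delta_i\Big\|_4\le2\eta,\qquad\|\Pi-1\|_4\le4\eta,\qquad\Big\|\Pi-1-\sum_i\delta_i\Big\|_4\le8\eta^2.$$

*Proof.* If $\mathbb E[B\mid A]=0$, then expanding the fourth power and using Hölder's inequality gives $\|A+B\|_4^2\le\|A\|_4^2+4\|B\|_4^2$. Hence martingale differences $D_i$ satisfy $\|\sum D_i\|_4^2\le4\sum\|D_i\|_4^2$. This gives the first bound.

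By independence, the partial products satisfy $\|\Pi_i\|_4^2\le e^{4\eta^2}<4$. The martingale differences $\Pi_{i-1}\delta_i$ give the second bound, for every partial product. The martingale differences $(\Pi_{i-1}-1)\delta_i$ then give the third. ∎

Put $\lambda'=\lambda/\sqrt\gamma$, and define the following constants, none of which depends on $K$:
$$A_0=2e^{3n\theta^2},\qquad C_1=1+2\sqrt{W/\gamma}+\lambda'(A_0+1),$$
$$A_1=C_1\sqrt{8W/\gamma},\qquad C_2=1+8A_1^2+4\lambda'A_1(A_0+1).$$
Asymptotic notation now refers to $K\to\infty$, uniformly in the module, $\tau$, the design and $\sigma\le\sigma_0$.

*Step 1: The new densities.* Let $c$ index the $KW$ copies of $G$. Let $k$ index the agents added in forming $G^+$, whose number does not depend on $K$. Define
$$\Phi_\sigma=\prod_cF^{(c)}_{\sigma/b}\ \prod_k\Big(1+\frac{\sigma\tau}b\xi_k\Big).$$
Let $\Psi_\sigma$ be the same product, with $F^{(c)}_{\sigma_0}$ in place of $F^{(c)}_{\sigma/b}$ for each copy that feeds a data collector. Let $\Psi=\prod_{c\ \rm data}F^{(c)}_{\sigma_0}$. Set
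$$F_\sigma^+=(1-\lambda'\sigma)\Phi_\sigma+\lambda'\sigma\Psi_\sigma,$$
$$h^+=g+\lambda'(\Psi-1),\qquad g=\frac1b\Big(\sum_ch^{(c)}+\tau\sum_k\xi_k\Big).$$
The function $h^+$ has mean zero. For large $K$, $F_\sigma^+$ is a finite mixture of product laws with all means at least $\sigma\tau/b$.

Fix a design on $G^+$. Write $s_c$ and $f^{(c)}_\sigma$ for the quantities in (9) associated with copy $c$. Let a bar denote conditional expectation given the outputs of all copies and the signs and random seeds of the added agents. By independence, taking a bar replaces each $h^{(c)}$ by $s_c$ and each $F^{(c)}_\sigma$ by $f^{(c)}_\sigma$.

The output of $G^+$ is a function of these conditioning variables. Further conditioning on it cannot increase an $L^4$ norm.

*Step 2: The fourth moment.* By (9),
$$\mathbb E\Big(b^{-1}\sum_cs_c\Big)^4\le\frac{KWC_1^4+3K^2W^2}{K^2\gamma^2}.$$
Thus $\|\bar g\|_4\le1+2\sqrt{W/\gamma}$ for large $K$. Also by (9),
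$$\mathbb E\big(f^{(c)}_{\sigma_0}\big)^4\le1+6\theta^2/K+O(K^{-3/2}).$$
There are $2nK$ data copies, so $\|\bar\Psi\|_4\le A_0$ for large $K$. Hence $\|\bar h^+\|_4\le C_1$, which gives the second inequality in (9).

*Step 3: The remainder.* For large $K$, $\bar\Phi_\sigma$ is a product of at most $2KW$ independent factors $1+\delta_i$, with $\mathbb E\delta_i=0$ and $\|\delta_i\|_4\le2C_1\sigma/b$. Lemma A.1 applies with $\eta=A_1\sigma$.

The difference $\sum_i\delta_i-\sigma\bar g$ is a sum of $KW$ independent mean-zero variables, each of $L^4$ norm at most $C_2\sigma^2/b^2$. Its norm is therefore at most
$$\frac{2\sqrt{KW}\,C_2\sigma^2}{K\gamma}\le\sigma^2$$
for large $K$. We obtain
$$\|\bar\Phi_\sigma-1-\sigma\bar g\|_4\le(1+8A_1^2)\sigma^2,\qquad\|\bar\Phi_\sigma-1\|_4\le4A_1\sigma.$$
Applying Lemma A.1 to the factors other than the data copies, and using independence, also gives $\|\bar\Psi_\sigma-\bar\Psi\|_4\le4A_0A_1\sigma$. The identity
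$$F_\sigma^+-1-\sigma h^+=(\Phi_\sigma-1-\sigma g)+\lambda'\sigma\big[(\Psi_\sigma-\Psi)-(\Phi_\sigma-1)\big]$$
now yields the third inequality in (9).

*Step 4: The second moment.* Write $c\to j$ if copy $c$ feeds collector $j$, and let $B_j$ be that collector's decision. Put
$$T_j=\frac1{w_j\sqrt K}\sum_{c\to j}s_c,\qquad R_K=\sum_jw_jT_j+\lambda(\bar\Psi-1).$$
Then $\sqrt\gamma\,\bar h^+=R_K+O(K^{-1/2})$. Since $\Gamma(\lambda)<\gamma$, it suffices to prove that
$$\limsup_{K\to\infty}\|\mathbb E[R_K\mid M]\|_2^2\le\Gamma(\lambda)\tag{17}$$
along every sequence of masked modules and designs.

The signs and seeds of the $2q+1$ circuit agents are independent of $(R_K,(B_j)_j)$. Revealing them can only increase the norm in (17). We may therefore assume that the circuit is deterministic.

Pass to a subsequence attaining the limit superior along which the circuit is fixed, $\operatorname{Var}T_j\to v_j\in[0,1]$, and each pair $(T_j,B_j)$ converges in law. The limiting pairs $(T_j^\infty,B_j^\infty)$ are independent. By the central limit theorem and $\|s_c\|_4\le C_1$, each $T_j^\infty$ is centered normal with variance $v_j$.

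For a data collector $j$ and $c\to j$, put $\delta_c=f^{(c)}_{\sigma_0}-1$. From (9) and independence, the following limits hold in probability:
$$\sum_{c\to j}\delta_c-\theta T_j\to0,\qquad\sum_{c\to j}\delta_c^2\to\theta^2v_j,\qquad\sum_{c\to j}|\delta_c|^3\to0.$$
Expanding $\ln(1+\delta_c)$ shows that $R_K$ converges in law, jointly with the bits, to
$$R_\infty=\sum_jw_jT_j^\infty+\lambda\Big(\prod_{j\ \rm data}e^{\theta T_j^\infty-\theta^2v_j/2}-1\Big).$$

The squared norm in (17) is the finite sum
$$\sum_{\mathbf m}\frac{\big(\mathbb E[R_K\mathbf 1\{M=\mathbf m\}]\big)^2}{\mathbb P(M=\mathbf m)}.$$
By Step 2, $R_K$ is bounded in $L^4$. Every term whose denominator has a positive limit therefore converges to the corresponding term for $R_\infty$. Every other term is at most $\|R_K\|_4^2\,\mathbb P(M=\mathbf m)^{1/2}$, and tends to zero. Thus the sum converges to $\|\mathbb E[R_\infty\mid M^\infty]\|_2^2$, where $M^\infty$ is the circuit output on the limiting bits.

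Finally, obtain $X_j$ by adding to $T_j^\infty$ an independent centered normal variable of variance $1-v_j$. The pairs $(X_j,B_j^\infty)$ and the circuit form a Gaussian scheme, and
$$R_\infty=\mathbb E\big[L+\lambda(\Lambda-1)\,\big|\,(T_j^\infty,B_j^\infty)_j\big].$$
Definition (8) gives (17). ∎

### C. Proof of Lemma 5

In a Gaussian scheme, write $\chi_j(X_j)=\mathbb P(B_j=1\mid X_j)$. For a fixed circuit, the quantities $\mathbb P(M=\mathbf m)$ and $\mathbb E[L\mathbf 1\{M=\mathbf m\}]$ are polynomials in
$$p_j=\mathbb E\chi_j(X_j),\qquad\mu_j=\mathbb E[X_j\chi_j(X_j)].$$
Hence $\|\mathbb E[L\mid M]\|_2^2$ is a lower semicontinuous function of these numbers, and is continuous where all $p_j\in(0,1)$.

By approximation in Gaussian $L^2$, we can therefore fix a scheme with $\|\mathbb E[L\mid M]\|_2^2>\gamma_1$ in which each $\chi_j$ is continuous and takes values in $[c_0,1-c_0]$, for some $c_0>0$. Put $c_1=c_0^{|\mathcal J|}$.

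Use the given design, with output laws $(1\pm\sigma s)\rho$, in every copy of $G$. Let $M_c$ be the output of copy $c$. Collector $j$ computes
$$T_j=\frac1{w_j\sqrt K}\sum_{c\to j}s(M_c)$$
and sends 1 with probability $\chi_j(T_j)$. The remaining agents use the circuit of the fixed scheme. Whatever the outputs of the copies, every vector of collector bits has probability at least $c_1$. All output laws considered below thus have the same support, with atoms at least $c_1$.

First let the $M_c$ be independent with law $\rho$. Denote the resulting output law by $\rho^\circ$, and put $\psi_K=\mathbb E[\sum_jw_jT_j\mid M]$ under this law. Since $|s|\le c_1^{-1/2}$ and $\mathbb ET_j^2=1$, the central limit theorem gives
$$\mathbb E\chi_j(T_j)\to p_j,\qquad\mathbb E[T_j\chi_j(T_j)]\to\mu_j,$$
uniformly in $(\rho,s)$. There is consequently a constant $\gamma_2>\gamma_1$ such that $\|\psi_K\|_2^2\ge\gamma_2$ for all large $K$.

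Fix such a $K$. Under the two hypotheses, the outputs of the copies have densities
$$\prod_c\big(1\pm\sigma s(M_c)\big)=1\pm\sigma\sqrt K\sum_jw_jT_j+O_K(\sigma^2)$$
with respect to the product of the laws $\rho$. The remainder is uniform in $(\rho,s)$. The output laws of $G^+$ are therefore
$$\big(1\pm\sigma\sqrt K\,\psi_K+O_K(\sigma^2)\big)\rho^\circ.$$
Their separation is at least $\sigma\sqrt{K\gamma_2}-O_K(\sigma^2)$. This is at least $a\sigma$ whenever $\sigma\le\sigma_1$, for some $\sigma_1\in(0,1]$ depending only on $K$. ∎
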